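# Sparsity of $\ell_p$-Regularized Stochastic Learning for GCN: Sharp Bounds along the Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

An $\ell_p$ penalty is added to a graph convolutional network (GCN) in order to obtain sparse weights. Sparsity theory describes the minimizer of the penalized risk, but what is stored and returned is a noisy iterate of proximal SGD, whose support need not approach that of the minimizer. This paper asks how many weights the iterates carry. We answer this for a single-layer GCN and all $1\le p\le2$, without convexity or any statistical assumption. Let $G$ bound the gradients, let $\lambda$ be the penalty level, and put $K=G^2/(\lambda p\tau^{p-1})^2$. At every step, the expected number of weights above $\tau$ is at most $K$, in any dimension. For $p=1$, the densest of $T$ iterates has, in the worst case, $\frac12K\ln\ln T+O(K)$ nonzero weights under random sampling, and $\frac12K\ln T+O(K)$ under an adversarial order. For $p>1$, both quantities are capped at $K/(4(p-1))+O(K)$. One explicit function describes all these regimes, and for large $K$ we prove lower bounds that match up to an additive $O(K)$.

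## 1 Introduction

A GCN predicts the label of a node from features aggregated over its neighborhood [Kipf and Welling, 2017]. These features are often high-dimensional word counts, so a model with few active weights is cheaper to store and easier to interpret.

With this motivation, Liu, Wei, Lv and Li [2023] train a single-layer GCN with the penalty $\lambda\|\mathbf w\|_p^p$, $1<p\le2$. Their *Inexact Proximal SGD* takes a stochastic gradient step, projects onto a ball, and applies the proximal map of the penalty. They describe a trade-off between stability and sparsity, and their theorems concern stability. For sparsity they refer to a result on exact minimizers [Koltchinskii, 2009] and report measurements.

Sparsity does not pass from the minimizer to the iterates. Each sampled node can activate every feature in its neighborhood, and the penalty may need many steps to remove those weights again. This raises a question:

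> *How many non-negligible weights can the iterates have, at a typical step and at the worst step of a long run?*

For $p=1$, the first number is the size of the returned model, and the second is the memory needed to train it.

Our contributions are as follows.

- We prove that the expected number of weights above a threshold $\tau$ never exceeds the bound $K$ obeyed by exact minimizers. We refine this to a bound in terms of the filtered features. For $p=1$ and losses whose slope is bounded away from zero, the refinement has a converse on every dataset.
- We determine how far an iterate can exceed $K$. The answer is given by an explicit function $\Lambda$, evaluated at a horizon that depends on the order of the nodes (Table 1). Random sampling replaces the horizon $T$ by $\ln T$, which produces an iterated logarithm.
- We construct convex instances that attain these bounds, including their leading constants.

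| Order of nodes | Quantity | General $p$ | $p=1$, $\tau=0$ |
|---|---|---|---|
| uniform sampling | mean at one step | $K$ | $K$ |
| uniform sampling | $(1-\delta)$-quantile at one step | $K\Lambda(\lceil\ln\frac1\delta\rceil)$ | $\frac K2\ln\ln\frac1\delta$ |
| uniform sampling | maximum over $T$ steps | $K\Lambda(\lceil\ln T\rceil)$ | $\frac K2\ln\ln T$ |
| passes over $n$ nodes, worst order | maximum over all steps | $K\Lambda(n)$ | $\frac K2\ln n$ |
| arbitrary | maximum over $T$ steps | $K\Lambda(T)$ | $\frac K2\ln T$ |

*Table 1: Worst-case number of weights above $\tau$, for large $K$, up to an additive $O(K)$ with an absolute constant.*

### 1.1 Additional Related Work

Two lines of work are close to ours.

**Sparsity of Stochastic Methods.** For $p=1$ and no projection, the iteration is the truncated gradient method of Langford, Li and Zhang [2009] and the forward-backward method of Duchi and Singer [2009]. The former prove regret bounds and explicitly leave the amount of sparsity to experiments. Poon, Liang and Schönlieb [2018] show by example that proximal SGD need not identify the optimal support.

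The support guarantees we know of use variance reduction [Poon et al., 2018], dual averaging [Lee and Wright, 2012; Steinhardt et al., 2014], or a compressed sensing design [Jin et al., 2013]. Recent exact last-iterate results [Condat and Richtárik, 2026] concern the objective value. We know of no earlier sharp, dimension-free bound on the support of the unmodified iterates.

**Counters and Queues.** With $p=1$, one-hot features and a loss of constant slope, the iteration is essentially the Lossy Counting algorithm of Manku and Motwani [2002]. They show that it keeps $O(\epsilon^{-1}\log(\epsilon N))$ counters on any stream of length $N$, and $O(\epsilon^{-1})$ in expectation on an i.i.d. stream. This anticipates the contrast between the first and last rows of Table 1, and it is the closest earlier result.

In that setting each arrival feeds one counter, and counters drain at a constant rate. Here a gradient may touch every coordinate, only its Euclidean norm is bounded, and the drain is nonlinear. We know of no counterpart there of the iterated logarithm. Our device of reading a recursion backward in time comes from queueing theory [Loynes, 1962].

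## 2 Preliminaries and Methodology

Let $\mathbf X$ be the node feature matrix, with $d$ columns, and let $g(\mathbf L)$ be a graph filter. For a training node $i\in[n]$, denote its label by $y_i$ and its row of $g(\mathbf L)\mathbf X$ by $\mathbf a_i$. A single-layer GCN with activation $\sigma$ incurs the loss $L_i(\mathbf w)=\ell(y_i,\sigma(\mathbf a_i^T\mathbf w))$.

**Assumption 1.** *Each map $z\mapsto\ell(y_i,\sigma(z))$ is $\kappa$-Lipschitz, and $\kappa\|\mathbf a_i\|_2\le G$ for all $i$.*

Thus $\nabla L_i(\mathbf w)=c\,\mathbf a_i$ for a slope $|c|\le\kappa$. At a kink, any slope in this range may be used. In the notation of Liu et al., one can take $\kappa=a_\ell a_\sigma$ and $G=a_\ell a_\sigma\mathbf g_e$.

### 2.1 Sparsity of the $\ell_p$-Regularized Minimizer

For $1\le p\le2$ and $\lambda>0$, the regularized empirical risk is
$$\frac1n\sum_{i=1}^nL_i(\mathbf w)+\lambda\|\mathbf w\|_p^p.\tag{2.1}$$
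For $p>1$ the penalty does not create exact zeros, so we fix a threshold $\tau>0$ and count
$$N_\tau(\mathbf w)=\#\{j:|w_j|>\tau\}.$$
For $p=1$ we also allow $\tau=0$. Let $\theta=\lambda p\tau^{p-1}$ be the slope of the penalty at the threshold, with $\theta=\lambda$ when $p=1$. Define
$$K=G^2/\theta^2,\qquad b_{ij}=\kappa|a_{ij}|/\theta .$$
The vectors $\mathbf b_i=(b_{ij})_j$ are nonnegative and satisfy $\|\mathbf b_i\|_2^2\le K$, as does their mean $\bar{\mathbf b}$.

The following standard observation is our benchmark.

**Lemma 1.** *Every stationary point $\widehat{\mathbf w}$ of (2.1) satisfies $N_\tau(\widehat{\mathbf w})\le K$.*

*Proof.* If $|\widehat w_j|>\tau$, the $j$-th entry of the loss gradient has magnitude $\lambda p|\widehat w_j|^{p-1}\ge\theta$. That gradient has norm at most $G$. ∎

## 3 Regularized Stochastic Algorithm

We study the algorithm of Liu et al. with a constant step size $\eta>0$ and proximal parameter $\eta\lambda$. Starting from $\mathbf w_0=\mathbf 0$,
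$$\mathbf v_t=\Pi_R\big(\mathbf w_{t-1}-\eta\nabla L_{i_t}(\mathbf w_{t-1})\big),\qquad
\mathbf w_t=\arg\min_{\mathbf w}\Big\{\tfrac12\|\mathbf w-\mathbf v_t\|_2^2+\eta\lambda\|\mathbf w\|_p^p\Big\}.\tag{3.1}$$
Here $\Pi_R$ projects onto the centered Euclidean ball of radius $R\in(0,\infty]$. Their choice is $R=(B/\lambda)^{1/p}$, where $B$ bounds the loss at $\mathbf w=\mathbf 0$. As in their analysis, the inner problem is taken to be solved exactly. *Uniform sampling* means that the indices $i_t$ are independent and uniform on $[n]$.

### 3.1 A Trajectory Inequality for the Proximal Operator

In units of $\eta\theta$, the threshold is $m=\tau/(\eta\theta)$. A proximal step that ends at height $u>0$ has removed the amount
$$\varphi(u)=(u/m)^{p-1},\qquad\text{with }\varphi\equiv1\text{ if }p=1 .$$
We run this decay backward from the threshold, slowed by a factor $p$:
$$h_0=m,\qquad h_s=h_{s-1}+\frac{\varphi(h_{s-1})}{p},\qquad
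\mu_s=\frac1{h_s^2-h_{s-1}^2},\qquad \Lambda(H)=\sum_{s=1}^H\mu_s .\tag{3.2}$$
For $p=1$ and $\tau=0$, this gives $h_s=s$ and
$$\Lambda(H)=1+\frac13+\dots+\frac1{2H-1}=\frac12\ln H+O(1).$$

**Lemma 2.** *The sequence $\mu_s$ is strictly decreasing, and $\mu_s\le p^2/(2s-1)$. For integers $H'\ge H\ge1$,*
$$\Lambda(H')\le\Lambda(H)+2\ln\frac{H'}H,\qquad
\Lambda(H)\le p^2\Big(1+\min\Big\{\frac{\ln H}2,\frac1{4(p-1)}\Big\}\Big).\tag{3.3}$$
*If $p>1$, then $\Lambda(\infty)\to p^2/(4(p-1))$ as $\eta\to0$.*

Now fix a time $T$ and any sequence of indices. Let $b_j(s)=b_{i_{T+1-s},\,j}$, so that $s=1$ refers to the latest step. Define
$$M_{H,j}=\max_{H\le S\le T}\ \frac1S\sum_{s=1}^Sb_j(s),\qquad M_{T+1,j}=0 .$$

**Lemma 3.** *For every coordinate $j$ and every $1\le H\le T+1$,*
$$\mathbf 1\{|w_{T,j}|>\tau\}\ \le\ \sum_{s=1}^{H-1}\mu_s\,b_j(s)^2+M_{H,j}^2 .$$

Both lemmas are proved in Appendix II. Lemma 3 charges each large weight to the recent inputs of its coordinate and to a long-run average of them. Summing over $j$ gives
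$$N_\tau(\mathbf w_T)\le K\Lambda(H-1)+\|\mathbf M_H\|_2^2 .\tag{3.4}$$

## 4 Sparsity Bounds

Assumption 1 is in force throughout this section, and the proofs appear in Appendix I. We begin with a typical step. For $c>0$, put
$$\mathcal E(c)=\sum_{j=1}^d\min\Big\{1,\ \frac1n\sum_{i=1}^n(c\,b_{ij}-1)_+\Big\}.$$

**Theorem 1.** *Run (3.1) with uniform sampling.*

*(a) For every $T$,*
$$\mathbb E\,N_\tau(\mathbf w_T)\le\mathcal E(2)\le\frac1n\sum_{i=1}^n\|\mathbf b_i\|_2^2\le K .$$

*(b) Let $p=1$, $\tau=0$ and $\eta G^2\le\lambda R$. Suppose that the slopes satisfy $|c|\ge\rho\kappa$ on the ball $\|\mathbf w\|_2\le R$, for some $\rho\in(0,1]$. Then*
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,N_0(\mathbf w_t)\ge\frac\rho4\,\mathcal E(\rho/2).$$

**Remark 1.** Part (b) holds with $\rho=1$ for the absolute loss, using slope $\pm1$ at the kink. It holds with $\rho=1/(1+e^{RG})$ for the logistic loss. For fixed $\rho$, the two parts bound the average support from both sides by quantities that do not involve the labels or the minimizer.

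**Remark 2.** Suppose that every node is a training node, the raw features have norm at most one, and the filter is symmetric with largest absolute eigenvalue $\lambda_G^{\max}$. Then $\|g(\mathbf L)\mathbf X\|_F^2\le n(\lambda_G^{\max})^2$, so
$$\mathbb E\,N_\tau(\mathbf w_T)\le\Big(\frac{\kappa\,\lambda_G^{\max}}{\lambda p\,\tau^{p-1}}\Big)^2 .$$
For small $\tau$, this guarantee improves as $p$ decreases, in line with the trend reported by Liu et al.

Our main result controls the atypical steps.

**Theorem 2.** *The following hold for all integers $T,H\ge1$.*

*(a) For any sequence of indices, $N_\tau(\mathbf w_T)\le K\Lambda(T)$.*

*(b) If the indices come in passes, each of which visits every node once, then $N_\tau(\mathbf w_T)\le K(\Lambda(n)+9)$.*

*(c) Under uniform sampling,*
$$\mathbb P\big\{N_\tau(\mathbf w_T)>K(\Lambda(H)+10)\big\}\le e^{-H}.$$

*(d) If each pass is a uniformly random permutation, then*
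$$\mathbb P\big\{N_\tau(\mathbf w_T)>K(\Lambda(H)+28)\big\}\le2e^{-H}.$$

The next theorem shows that $\Lambda$ is the correct function and that its coefficient is exactly one.

**Theorem 3.** *Fix $p,\lambda,\eta,\tau$ and $G$. Let $H\ge2$ be a power of two with $K\ge3(\log_2H)^3$, and let $T\ge H$. There is a training set of $n=H$ nodes, with identity activation and Huber loss, that satisfies Assumption 1 and has the following property. For every $H\le t\le T$, the inequality*
$$N_\tau(\mathbf w_t)\ge K(\Lambda(H)-10)$$
*holds*

*(a) whenever the last $H$ indices are $H,H-1,\dots,1$;*

*(b) under uniform sampling, with probability at least $e^{-4H}$, conditionally on any $i_1,\dots,i_{t-H}$.*

*The radius may be $R=\infty$ or $R=(B/\lambda)^{1/p}$. The filter may be any one whose training rows are linearly independent.*

By (3.3), changing $H$ by a constant factor changes $\Lambda(H)$ by $O(1)$. Hence, for large $K$, parts (a)–(c) of Theorem 2 are sharp up to an additive $O(K)$. If $n$ is not a power of two, the instance for part (b) is padded with nodes having $\mathbf a_i=\mathbf 0$.

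Together, the two theorems determine the peak of a run.

**Corollary 1.** *Under uniform sampling and for $T\ge2$, with probability at least $1-1/T$,*
$$\max_{t\le T}N_\tau(\mathbf w_t)\le K\big(\Lambda(\lceil\ln T\rceil)+12\big).$$
*If $\ln T\ge16$ and $K\ge3(\log_2\ln T)^3$, there is an instance on which, with probability at least $1-1/T$, this maximum is at least $K(\Lambda(\lceil\ln T\rceil)-16)$. In this range, for $p=1$, the worst-case peak number of nonzero weights is*
$$\frac{G^2}{\lambda^2}\Big(\frac12\ln\ln T+O(1)\Big).$$

**Remark 3.** For $p>1$, no order and no running time can produce more than $K\big(\frac1{4(p-1)}+O(1)\big)$ large weights. By Lemma 2 and Theorem 3, this is attained for small steps, long runs and large $K$. So decreasing $p$ has two effects at a small threshold. It lowers the benchmark $K$, and it raises the factor by which an iterate can exceed that benchmark.

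**Remark 4.** Theorem 2(a) uses only the bound $G$ on the gradient norms, because $b_j(s)$ can be replaced by the realized absolute partial derivative divided by $\theta$. It therefore applies to networks of any depth with bounded gradients. For $\mathbf w_0\ne\mathbf 0$, inequality (II.2) with $r=T$ gives the same bound with the additional term $2\|\mathbf w_0\|_p^p/(\tau+\eta\theta T/p)^p$.

## 5 Conclusion

The iterates of $\ell_p$-regularized proximal SGD obey, in expectation, the same dimension-free sparsity bound as the minimizer. Their worst-case excess is governed by $\Lambda$. It is logarithmic for a bad order, doubly logarithmic for a random order, and bounded once $p>1$. These results concern constant step sizes and are informative when $K$ is small compared with $d$. They bound the size of the support, which may still differ from the support of the minimizer.

# Appendices

Appendix I derives the theorems from Lemmas 2 and 3, and Appendix II proves those lemmas.

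## I Proofs of Theorems

### I.1 Proof Sketch and Tools

Every upper bound comes from choosing $H$ in Lemma 3 and estimating $\mathbf M_H$. For the lower bound, we load different groups of coordinates on different time scales, so that all of them are above the threshold at the same moment.

We use two classical facts.

**(F1)** [Doob, 1953]. The running averages $\bar Z_S$ of a finite exchangeable sequence form a reverse martingale. Hence $\mathbb P\{\max_S\bar Z_S\ge1\}\le\mathbb EZ_1$ if the variables are nonnegative, and
$$\mathbb E\max_{S\ge H}(\bar Z_S-\mathbb EZ_1)^2\le4\operatorname{Var}(\bar Z_H).$$
For sampling with or without replacement, $\operatorname{Var}(\bar Z_H)\le\mathbb EZ_1^2/H$.

**(F2)** [McDiarmid, 1989]. Suppose that, given the past, the $s$-th increment of a martingale lies in an interval of length $c_s$. Then its final value exceeds its mean by $x>0$ or more with probability at most $\exp(-2x^2/\sum_sc_s^2)$.

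### I.2 Proof of Theorem 1

**(a)** Apply Lemma 3 with $H=1$. If $|w_{T,j}|>\tau$, some running average of the $b_j(s)$ is at least $1$. The corresponding average of $Z_s=(2b_j(s)-1)_+$ is then also at least $1$. By (F1),
$$\mathbb P\{|w_{T,j}|>\tau\}\le\frac1n\sum_i(2b_{ij}-1)_+ .$$
Summing over $j$ gives the bound $\mathcal E(2)$. The remaining inequalities follow from $(2x-1)_+\le x^2$.

**(b)** Fix $j$, and put $u_t=|w_{t,j}|/(\eta\lambda)$ and $U_t=\min\{u_t,\sqrt K\}$. Write $b=b_{i_{t+1},j}$. Let $z$ be the magnitude of coordinate $j$ after the next gradient step and before projection, in the same units.

Since $\|\mathbf w_t\|_2\le R$, the projection multiplies by a positive factor that is at least $1-\eta G/R\ge1-1/\sqrt K$. The proximal step then removes at most $1$. Therefore
$$U_{t+1}\ge\min\{z,\sqrt K\}-2 .$$
If $u_t=0$, then $\rho b\le z\le\sqrt K$, so $U_{t+1}-U_t\ge(\rho b-2)_+$. Otherwise $z\ge u_t-b$, so $U_{t+1}-U_t\ge-b-2$.

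Let $e=\frac1n\sum_i(\rho b_{ij}-2)_+$ and $\pi_T=\frac1T\sum_{t<T}\mathbb P\{u_t>0\}$. The index $i_{t+1}$ is independent of $u_t$, so taking expectations and telescoping gives
$$\sqrt K/T\ge(1-\pi_T)\,e-\pi_T(\bar b_j+2).$$
Since $\rho\bar b_j\le e+2$, it follows that
$$\liminf_T\pi_T\ge\frac{e}{e+2+\bar b_j}\ge\frac\rho2\cdot\frac e{e+2}\ge\frac\rho4\min\Big\{1,\frac e2\Big\}.$$
The last minimum is the $j$-th term of $\mathcal E(\rho/2)$. ∎

### I.3 Proof of Theorem 2

**(a)** Take $H=T+1$ in (3.4).

**(b)** If $T<n$, use (a). Otherwise, a window of $S\ge n$ steps meets at most $S/n+2\le3S/n$ passes. Thus
$$M_{n,j}\le3\bar b_j ,\tag{I.1}$$
and (3.4) with $H=n$ gives the claim.

**(c)** Let $H'=25H$. By (3.3), $\Lambda(H')\le\Lambda(H)+7$. If $T<H'$, use (a). Otherwise, (F1) gives
$$\mathbb E\|\mathbf M_{H'}\|_2\le\|\bar{\mathbf b}\|_2+\sqrt{4K/H'}\le1.4\sqrt K .$$
Suppose the node in position $s$ is changed from $i$ to $i'$. Only windows of length at least $\max\{s,H'\}$ are affected, so $M_{H',j}$ changes by at most $|b_{ij}-b_{i'j}|/\max\{s,H'\}$. By nonnegativity, $\|\mathbf b_i-\mathbf b_{i'}\|_2^2\le2K$. Hence $\|\mathbf M_{H'}\|_2$ changes by at most
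$$c_s=\frac{\sqrt{2K}}{\max\{s,H'\}},\qquad\text{and}\qquad\sum_sc_s^2\le\frac{4K}{H'} .$$
Apply (F2), with $x=0.3\sqrt K$, to the martingale that reveals the positions one at a time. This gives
$$\mathbb P\big\{\|\mathbf M_{H'}\|_2>1.7\sqrt K\big\}\le e^{-0.045H'}\le e^{-H}.\tag{I.2}$$
Since $1.7^2<3$, the claim follows from (3.4).

**(d)** Keep $H'=25H$. By (a) and (b), we may assume $H'\le\min\{n,T\}$. For a uniform permutation $\pi$ of $[n]$, put
$$Y_j=\max_{H'\le S\le n}\frac1S\sum_{s\le S}b_{\pi(s),j}.$$
Given the first $s-1$ entries of $\pi$, any two choices of $\pi(s)$ can be coupled by swapping position $s$ with a later position. The swap changes only prefixes of length at least $s$, each in at most one element. It therefore changes $\|\mathbf Y\|_2$ by at most $c_s$. So the proof of (I.2) applies to $\mathbf Y$.

Read the current pass backward from time $T$, and append its unvisited nodes in their scheduled order. This is a uniform permutation. So is the preceding pass read backward. Let $\mathbf Y$ and $\mathbf Y'$ be the associated vectors, with $\mathbf Y'=\mathbf 0$ if there is no preceding pass.

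A window of length $S\le n$ consists of a prefix of each permutation, and longer windows are covered by (I.1). Hence $M_{H',j}\le\max\{Y_j+Y_j',\,3\bar b_j\}$. With probability at least $1-2e^{-H}$, we obtain
$$\|\mathbf M_{H'}\|_2^2\le(3.4^2+9)K<21K,$$
and (3.4) completes the proof. ∎

### I.4 Proof of Theorem 3

If $p>3/2$, then $\Lambda(H)\le6$ by (3.3), and there is nothing to prove. Assume $p\le3/2$.

**Step 1: the learning problem.** We will construct nonnegative vectors $\mathbf b_1,\dots,\mathbf b_H$ with $\|\mathbf b_s\|_2^2\le K$. Set $\mathbf a_s=\theta\mathbf b_s$. Linear independence of the filter rows provides a matrix $\mathbf X$ with these aggregated features.

Use the Huber loss, which equals $\frac12(y-z)^2$ for $|y-z|\le1$ and $|y-z|-\frac12$ otherwise. It has $\kappa=1$. Give all nodes a common label $y\ge1+\eta TG^2$, chosen so large that $((y-\frac12)/\lambda)^{1/p}\ge\eta TG$.

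Up to time $T$, all vectors in (3.1) have norm at most $\eta TG$. Hence the projection is inactive, every slope is $-1$, and all weights are nonnegative.

**Step 2: a sufficient condition for a large weight.** Suppose that step $t+1-s$ uses the vector $\mathbf b_s$, for $s=1,\dots,H$. We claim that
$$\sum_{s\le S}b_{sj}>p^2h_S\ \text{ for some }S\le H\quad\Longrightarrow\quad w_{t,j}>\tau .\tag{I.3}$$
Put $u(s)=w_{t-s,j}/(\eta\theta)$. The optimality condition of the proximal step gives
$$u(s)+b_{sj}\le u(s-1)+\varphi(u(s-1)).$$
Because $2(p-1)\le1$, we also have
$$\varphi(p^2h_{s-1})\le p\,\varphi(h_{s-1})=p^2(h_s-h_{s-1}).$$
If $u(0)\le m$, induction on $S$ now yields $u(S)+\sum_{s\le S}b_{sj}\le p^2h_S$ for all $S\le H$. This proves (I.3).

**Step 3: blocks of identical nodes.** Let $q=\log_2H$. For $0\le i<q$, let $I_i$ be the set of integers in $(2^{-i-1}H,\,2^{-i}H]$. Let $r_i$ be the least power of two that is at least $(i+1)^2$, so that $r_i\le\min\{2(i+1)^2,4^i\}$.

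Cut $I_i$ into consecutive blocks of length $\max\{1,|I_i|/r_i\}$, and add the block $\{1\}$. This partitions $[H]$ into $J\le1+2q^3\le K$ blocks. Number them from left to right. Let block $k$ have length $l_k$ and right endpoint $s_k$, and put $\nu_k=\mu_{s_k}$ and $\nu_{J+1}=0$.

Consider replacing each $\mu_s$ by its value at the end of its block. On $I_i$, nothing is lost if the blocks are singletons. Otherwise, by monotonicity and telescoping, the loss is at most $(|I_i|/r_i)\,\mu_{|I_i|+1}\le p^2/(2r_i)$. Since $\sum_i1/r_i<2$,
$$\sum_kl_k\nu_k\ge\Lambda(H)-p^2 .\tag{I.4}$$

**Step 4: the features.** Define
$$Q_k=\sum_{r\le k}\frac{l_r}{\nu_r},\qquad
n_k=\frac K{p^4}\cdot\frac{Q_k^2}{Q_k+m^2}\,(\nu_k^2-\nu_{k+1}^2)>0 .$$
Note that $Q_k\ge\sum_{s\le s_k}1/\mu_s=h_{s_k}^2-m^2$.

Create $\lceil n_k\rceil-1$ coordinates of type $k$. Each of them takes the value
$$\frac{p^2\sqrt{Q_k+m^2}}{\nu_rQ_k}$$
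on the nodes of block $r\le k$, and zero on later blocks. Its total over $s\le s_k$ is $p^2\sqrt{Q_k+m^2}\ge p^2h_{s_k}$.

A node in block $r$ has squared norm strictly less than
$$K\nu_r^{-2}\sum_{k\ge r}(\nu_k^2-\nu_{k+1}^2)=K .$$
We may therefore multiply all entries by a number slightly larger than one. Every coordinate then satisfies the hypothesis of (I.3).

It remains to count the coordinates. We have $Q_k^2/(Q_k+m^2)\ge Q_k-m^2$ and $m\nu_1=mp/(2m+1/p)\le p/2$. Summation by parts and (I.4) give
$$d\ge\frac K{p^4}\Big(\sum_kl_k\nu_k-m^2\nu_1^2\Big)-J\ \ge\ K\big(p^{-4}\Lambda(H)-3\big).$$
Finally, $p^{-4}\ge1-4(p-1)$, and (3.3) gives $4(p-1)\Lambda(H)\le p^2(4p-3)<7$. Hence $d\ge K(\Lambda(H)-10)$, which proves (a).

**Step 5: the probability.** Nodes in a block are identical. It therefore suffices that, for each $s\le H$, step $t+1-s$ samples from the block containing $s$.

For $s\in I_i$, this has probability at least $2^{-i-1}/r_i\ge2^{-3i-1}\ge\frac12(s/H)^3$. The last bound also holds for $s=1$. These events are independent of each other and of the earlier indices, so their joint conditional probability is at least
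$$2^{-H}\big(H!/H^H\big)^3\ge2^{-H}e^{-3H}\ge e^{-4H}.$$
This proves (b). ∎

### I.5 Proof of Corollary 1

For the upper bound, apply Theorem 2(c) with $H=2\lceil\ln T\rceil$ at each time $t\le T$. Then take a union bound and use (3.3).

For the lower bound, let $H$ be the largest power of two not exceeding $\frac18\ln T$. Then $\lceil\ln T\rceil\le16H$, so $\Lambda(H)\ge\Lambda(\lceil\ln T\rceil)-6$. Apply Theorem 3(b) at times $H,2H,\dots$. The probability that all these trials fail is at most
$$\exp\big(-\lfloor T/H\rfloor e^{-4H}\big)\le\exp\big(-4\sqrt T/\ln T\big)\le1/T .\qquad∎$$

## II Proofs of Lemmas

### II.1 Deferred Proof of Lemma 2

The increments $h_s-h_{s-1}$ are nondecreasing and at least $1/p$. Hence
$$1/\mu_s=(h_s-h_{s-1})(h_s+h_{s-1})$$
is strictly increasing and at least $(2s-1)/p^2$. For $s\ge2$ we have $\frac1{2s-1}\le\frac12\ln\frac s{s-1}$, which gives both logarithmic bounds in (3.3).

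Now let $p>1$. Put $x_s=\frac12\ln(h_s/m)$, $\Delta_s=x_s-x_{s-1}$ and $F(x)=e^{-4(p-1)x}$. Then $x_s$ increases from $0$ to $\infty$, and (3.2) gives
$$\mu_s=p^2F(x_{s-1})\tanh\Delta_s .$$
Since $\tanh\Delta\le\min\{1,\Delta\}$,
$$F(x_{s-1})\tanh\Delta_s\le F(x_s)\Delta_s+F(x_{s-1})-F(x_s).$$
Summing yields $\Lambda(\infty)\le p^2\big(\int_0^\infty F+1\big)$, and the integral equals $1/(4(p-1))$.

For $h\ge m$ we have $\varphi(h)/h\le1/m$, so $\Delta_s\le1/(2m)$. As $\eta\to0$, we have $m\to\infty$. The Riemann sums of the decreasing function $F$ then converge to its integral, and $\tanh\Delta_s/\Delta_s\to1$ uniformly in $s$. This proves the stated limit. ∎

### II.2 Deferred Proof of Lemma 3

Fix $j$, and write $b(s)=b_j(s)$ and $u(s)=|w_{T-s,j}|/(\eta\theta)$. We have $u(T)=0$, and we may assume $u(0)>m$.

The projection does not increase the magnitude of any coordinate. The optimality condition of the proximal step therefore gives
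$$u(s-1)+\varphi(u(s-1))\le u(s)+b(s)\qquad\text{whenever }u(s-1)>0 .\tag{II.1}$$

**Step 1: a bounded potential.** Put $v_0=1$ and $v_s=\min\{1,u(s)/h_s\}$ for $s\ge1$. Define
$$V(v)=2v^p-v^2 .$$
This function is nondecreasing on $[0,1]$, with $V(0)=0$ and $V(1)=1$. We claim that
$$V(v_{s-1})-V(v_s)\le\mu_s\,b(s)^2 .$$

Write $v=v_{s-1}$ and $\Delta=v_{s-1}-v_s$. The claim is clear if $\Delta\le0$. Otherwise $v>0$ and $v_s<1$. It follows that $u(s-1)>0$, that $u(s-1)\ge vh_{s-1}$, and that $u(s)=(v-\Delta)h_s$.

By (3.2), $\varphi(vh_{s-1})=pv^{p-1}(h_s-h_{s-1})$. Substituting into (II.1) gives
$$
\begin{aligned}
b(s)&\ge h_s\Delta+(h_s-h_{s-1})(pv^{p-1}-v)\\
&=\frac{h_s+h_{s-1}}2\,\Delta+\frac{h_s-h_{s-1}}2\,\big(V'(v)+\Delta\big).
\end{aligned}
$$
Both terms are nonnegative, so $(x+y)^2\ge4xy$ yields
$$\mu_s\,b(s)^2\ge V'(v)\Delta+\Delta^2 .$$
Since $V(v)+v^2$ is convex, the right side is at least $V(v)-V(v-\Delta)$. This proves the claim. Telescoping, we obtain
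$$1\le\sum_{s=1}^r\mu_s\,b(s)^2+V(v_r)\qquad(0\le r\le T).\tag{II.2}$$

**Step 2: the remainder.** Choose $r\in\{0,\dots,H-1\}$ to minimize $u(r)$. By (II.2), it suffices to show that $V(v_r)\le M_{H,j}^2$. If $u(r)=0$, then $V(v_r)=0$. This covers the case $H=T+1$.

Suppose that $u(r)>0$, and let $S$ be the first index with $u(S)<u(r)$. Then $H\le S\le T$. Summing (II.1) over $s=1,\dots,S$ gives
$$\sum_{s=1}^Sb(s)\ge u(0)-u(S)+S\,\varphi(u(r))\ge S\,\varphi(u(r)).$$
Thus $M_{H,j}\ge\varphi(u(r))\ge v_r^{p-1}$. For $p>1$ the last inequality follows from $v_r\le u(r)/m$, and for $p=1$ both sides equal one. Finally,
$$v_r^{2(p-1)}-V(v_r)=\big(v_r^{p-1}-v_r\big)^2\ge0 ,$$
so $V(v_r)\le M_{H,j}^2$. ∎
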